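# A Short Proof that Adaptive Averaging Preserves Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence guarantee of Krichene, Bayen and Bartlett for accelerated mirror descent with adaptively chosen averaging weights. Once a minimizer is placed at the origin, their Lyapunov function is simply $rf+\psi^*$. We show that its decrease in discrete time follows from one chain of inequalities and the definition of the conjugate $\psi^*$, with no Bregman identity and no error terms to cancel. This gives their quadratic rate with the same constant, for any norm and any closed convex feasible set. The continuous-time theorem is the differential form of the same inequality.

## 1 Introduction

Let $\mathcal X$ be a closed convex subset of $E=\mathbb R^n$, and equip $E$ and $E^*$ with dual norms $\|\cdot\|$ and $\|\cdot\|_*$. We wish to minimize over $\mathcal X$ a convex function $f$ with $L_f$-Lipschitz gradient, which attains its minimum $f^\star$ at a point $x^\star$. Let $\psi$ be a closed, strongly convex function with domain $\mathcal X$, and let

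$$\psi^*(z)=\sup_{v\in\mathcal X}\ \langle z,v\rangle-\psi(v).$$

The mirror map $\nabla\psi^*:E^*\to\mathcal X$ has Lipschitz constant $L_{\psi^*}$.

Su et al. [11] related Nesterov's method to an ODE, and Krichene et al. [5] extended this to constrained problems by averaging a mirrored dual trajectory. In [6], Krichene, Bayen and Bartlett show that the averaging rate can be raised while the objective is decreasing, without losing the convergence rate. Their result has a continuous-time part (Theorem 2 of [6]) and a discrete-time part (Lemma 1 and Theorem 1 of its supplement). Both concern the function

$$L_r(x,z,t)=r(t)\,(f(x)-f^\star)+G(z),\qquad G(z)=\psi^*(z)+\psi(x^\star)-\langle z,x^\star\rangle\ \ge 0. \tag{1}$$

In [6] the second term is written $D_{\psi^*}(z,z^\star)$, where $\nabla\psi^*(z^\star)=x^\star$. This equals $G(z)$ whenever $z^\star$ exists, because then $\psi(x^\star)=\langle z^\star,x^\star\rangle-\psi^*(z^\star)$. The form (1) is the Fenchel coupling [8]. It also covers minimizers outside the range of the mirror map, as noted in [7]; see also [4].

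Almost all of the work lies in the discrete part, and we know of no proof of it other than the one in [6]. That proof imports three lemmas from [5] and expands a difference of Bregman divergences. It then carries the squared lengths of the mirror step and of the gradient step through a sequence of estimates, until both can be discarded. We give a proof in which neither quantity has to be tracked. It bounds the new objective value in terms of a free point $v\in\mathcal X$, and optimizing over $v$ produces $\psi^*$ at the new dual iterate. Beyond convexity, the proof uses only the bound

$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac L2\|x'-x\|^2 \tag{2}$$

for a function with $L$-Lipschitz gradient, which follows by integrating along the segment.

The ingredients are classical. Testing the gradient step on a contracted copy of $\mathcal X$ and then minimizing a regularized linear model is Nesterov's argument for predetermined weights [9]; see also Tseng [12]. For weights tied to the dual step size, the inequality of our Lemma 1 is Lemma 4.3 of Allen-Zhu and Orecchia [1], who obtain it by coupling separate gradient and mirror estimates. Conjugates are used in convergence proofs in [3, 10], and Wilson et al. [13] relate estimate sequences to Lyapunov functions. The Lyapunov function and the sign condition on the weights come from [6]. Our contribution is the short derivation of the adaptive theorem from these ideas.

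Section 2 normalizes the problem and treats continuous time. Section 3 proves the discrete theorem. Section 4, which the proofs do not need, discusses how to implement the weight rule.

## 2 Generalized averaging in continuous time

Replace $\mathcal X$, $f$ and $\psi$ by $\mathcal X-x^\star$, $f(\cdot+x^\star)-f^\star$ and $\psi(\cdot+x^\star)-\psi(x^\star)$. The conjugate of the new $\psi$ is $G$. In both the ODE and the algorithm below (with its regularizer translated as well), this shifts the primal variables by $-x^\star$ and leaves the dual variables and all constants unchanged. In the proofs we may therefore assume

$$x^\star=0,\qquad f\ge f(0)=0\ \text{ on }\mathcal X,\qquad G=\psi^*\ge0 .$$

The dynamics of [6] are

$$\dot Z=-\eta(t)\nabla f(X),\qquad \dot X=a(t)\,\big(\nabla\psi^*(Z)-X\big),\qquad X(t_0)=\nabla\psi^*(Z(t_0)).$$

Here $\eta$ and $w$ are positive continuous weight functions, and $a(t)=w(t)/\int_0^t w$. The point $X(t)$ is a weighted average of values of the mirror map, so it is feasible. Convexity gives $\langle\nabla f(X),X\rangle\ge f(X)$, and hence

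$$-\frac{d}{dt}\psi^*(Z)=\eta\Big\langle\nabla f(X),\,X+\frac{\dot X}{a}\Big\rangle\ \ge\ \eta\, f(X)+\frac{\eta}{a}\,\frac{d}{dt}f(X). \tag{3}$$

**Theorem 1** ([6], Theorem 2). *Let $r$ be positive and differentiable. Assume that along a solution, for all $t\ge t_0$,*

1. $\eta\ge r'$,
2. $\langle\nabla f(X),\dot X\rangle\,(r-\eta/a)\le0$.

*Then $L_r(X(t),Z(t),t)$ is non-increasing, and $f(X(t))-f^\star\le L_r(X(t_0),Z(t_0),t_0)/r(t)$.*

*Proof.* Term by term, the right side of (3) is at least $r'f(X)+r\frac d{dt}f(X)=\frac d{dt}\big(rf(X)\big)$. So $rf(X)+\psi^*(Z)$ is non-increasing, and the rate follows from $\psi^*\ge0$. $\square$

This is the calculation of [6], arranged in the form that we will reproduce in discrete time. It also applies when $X$, $Z$ and $r$ are locally absolutely continuous and the equations and conditions hold almost everywhere, so $a$ may have jumps. Adaptive averaging takes $a\ge\eta/r$, with equality whenever $\frac d{dt}f(X)>0$, and this ensures condition 2.

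## 3 Adaptive averaging in discrete time

Fix $\beta^{\max}\ge\beta\ge3$ and a regularizer $R$ such that, on $\mathcal X\times\mathcal X$,

$$\tfrac{\ell_R}{2}\|y-x\|^2\le R(y,x)\le\tfrac{L_R}{2}\|y-x\|^2 .$$

Choose step sizes with

$$\gamma\ge\beta\beta^{\max}L_RL_{\psi^*},\qquad 0<s\le\frac{\ell_R}{L_f\gamma}. \tag{4}$$

The statement in [6] asks for $s\le\ell_R/(2L_f\gamma)$, although its proof also allows the range (4).

Start from $y_0=x_0=\nabla\psi^*(z_0)$. Set $\lambda_0=1$, and $\lambda_k=\frac{\sqrt s\,a_k}{1+\sqrt s\,a_k}$ for $k\ge1$. Writing $y_k$ for the iterate $\tilde x^{(k)}$ of [6], the algorithm is

$$\begin{cases}
x_k=(1-\lambda_k)\,y_k+\lambda_k\check z_k,\quad\text{where }\check z_k=\nabla\psi^*(z_k),\\[1mm]
y_{k+1}\in\arg\min_{y\in\mathcal X}\ \gamma s\langle\nabla f(x_k),y\rangle+R(y,x_k),\\[1mm]
z_{k+1}=z_k-\beta ks\,\nabla f(x_k).
\end{cases} \tag{5}$$

The adaptive rule of [6] begins with $a_1=\beta/\sqrt s$. It takes $a_k=\frac{\beta}{k\sqrt s}$ if $f(y_{k+1})>f(y_k)$, and $a_k=\min\big(a_{k-1},\frac{\beta^{\max}}{k\sqrt s}\big)$ otherwise. By induction, for all $k\ge 1$,

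$$\frac{\beta}{k\sqrt s}\le a_k\le\frac{\beta^{\max}}{k\sqrt s},\qquad\text{and}\qquad a_k=\frac{\beta}{k\sqrt s}\ \text{ whenever } f(y_{k+1})>f(y_k). \tag{6}$$

As in [6], nothing else about the weights is used. The discrete counterpart of (3) is the following.

**Lemma 1.** *Assume (4). If $k\ge1$ and $0<a_k\le\frac{\beta^{\max}}{k\sqrt s}$, then*

$$G(z_k)-G(z_{k+1})\ \ge\ \beta ks\,\big(f(y_{k+1})-f^\star\big)+\frac{\beta k\sqrt s}{a_k}\,\big(f(y_{k+1})-f(y_k)\big).$$

We first deduce the theorem, then prove the lemma.

**Theorem 2** ([6], supplement, Lemma 1 and Theorem 1). *Assume (4) and (6), and let $\tilde L_k=sk^2(f(y_k)-f^\star)+G(z_k)$. Then for all $k\ge0$,*

$$\tilde L_{k+1}-\tilde L_k\le(2k+1-\beta k)\,s\,\big(f(y_{k+1})-f^\star\big).$$

*In particular, $\tilde L_k$ is non-increasing for $k\ge1$, and*

$$f(y_k)-f^\star\le\frac{\tilde L_1}{sk^2}\qquad\text{for all }k\ge1 .$$

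*Proof.* For $k=0$ the first claim is an equality, since $z_1=z_0$. Let $k\ge1$. By (6), the coefficient $\beta k\sqrt s/a_k$ is at most $sk^2$, with equality when $f(y_{k+1})-f(y_k)>0$. Lemma 1 therefore remains true with this coefficient replaced by $sk^2$, and rearranging gives the first claim. Since $2k+1\le\beta k$ and $G\ge0$, we obtain $sk^2(f(y_k)-f^\star)\le\tilde L_k\le\tilde L_1$. $\square$

*Proof of Lemma 1.* Normalize as in Section 2. Write $\lambda=\lambda_k$, $\eta=\beta ks$ and $g=\nabla f(x_k)$, and let $\ell(u)=f(x_k)+\langle g,u-x_k\rangle$.

Fix $v\in\mathcal X$ and put $u=(1-\lambda)y_k+\lambda v\in\mathcal X$, so that $u-x_k=\lambda(v-\check z_k)$. Using in turn (2) with $L_f\le\ell_R/(\gamma s)$, the minimality of $y_{k+1}$, and the upper bound on $R$,

$$f(y_{k+1})\le\ell(y_{k+1})+\frac{R(y_{k+1},x_k)}{\gamma s}\le\ell(u)+\frac{R(u,x_k)}{\gamma s}\le\ell(u)+\frac{L_R\lambda^2}{2\gamma s}\|v-\check z_k\|^2. \tag{7}$$

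For the linear term, $\ell\le f$ and $f(0)=0$ give

$$\ell(u)=(1-\lambda)\ell(y_k)+\lambda\ell(0)+\lambda\langle g,v\rangle\le(1-\lambda)f(y_k)+\lambda\langle g,v\rangle .$$

For the quadratic term, the definition of $\psi^*$ and (2) give, for every $p\in E^*$,

$$\psi(v)\ge\langle z_k+p,v\rangle-\psi^*(z_k+p)\ge\langle z_k,v\rangle-\psi^*(z_k)+\langle p,v-\check z_k\rangle-\tfrac{L_{\psi^*}}2\|p\|_*^2 .$$

The maximum of the last two terms over $p$ is $\|v-\check z_k\|^2/(2L_{\psi^*})$. Moreover $\lambda\le\beta^{\max}/k$, so (4) gives $\lambda\eta L_RL_{\psi^*}\le\gamma s$. Substituting in (7),

$$\begin{aligned}
f(y_{k+1})-(1-\lambda)f(y_k)&\le\lambda\langle g,v\rangle+\frac\lambda\eta\Big(\psi(v)+\psi^*(z_k)-\langle z_k,v\rangle\Big)\\
&=\frac\lambda\eta\Big(\psi^*(z_k)-\big[\langle z_{k+1},v\rangle-\psi(v)\big]\Big).
\end{aligned}$$

The supremum of the square bracket over $v\in\mathcal X$ is $\psi^*(z_{k+1})$. Multiplying by $\eta/\lambda$ and using $\frac{1-\lambda}{\lambda}=\frac1{\sqrt s\,a_k}$ proves the lemma. $\square$

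**Remark.** The dual update in (5) is the one analyzed in [6], where it is also written as $\check z_{k+1}=\arg\min_{v\in\mathcal X}\eta\langle g,v\rangle+D_\psi(v,\check z_k)$. The two forms agree when $D_\psi$ is built from the subgradient $z_k$ of $\psi$ at $\check z_k$.

If $\psi$ is the restriction to $\mathcal X$ of a differentiable function $h$, one may instead take $z_k=\nabla h(\check z_k)$ at every step. The proof then gives Lemma 1 with $z'=z_k-\eta g$ in place of $z_{k+1}$. Both points are mapped to $\check z_{k+1}$, so

$$G(z_{k+1})-G(z')=\langle z_{k+1}-z',\,\check z_{k+1}-x^\star\rangle\le0$$

by the first-order optimality of $\check z_{k+1}$. Lemma 1 and Theorem 2 thus hold under this convention too.

## 4 Implementing the weight rule

The rule of [6], both as printed and as used in its proof, is implicit: $a_k$ determines $x_k$, but its test involves $y_{k+1}$. There are two simple ways to enforce (6).

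1. **Repeat the step.** Try $a_k=\min\big(a_{k-1},\frac{\beta^{\max}}{k\sqrt s}\big)$. If the objective increases, redo step $k$ with $a_k=\frac\beta{k\sqrt s}$. This costs at most one extra gradient per iteration.
2. **Keep the better point.** If the objective increases, keep $z_{k+1}$ and replace $y_{k+1}$ by $y_k$, as in the monotone method of Beck and Teboulle [2]. This only lowers $f(y_{k+1})$, so the final bound in (7) still holds. Theorem 2 then applies to any weights within the two bounds of (6), with no extra gradient.

One could also let the test affect only later weights. That variant is covered neither by the proof in [6] nor by ours. The next example shows that the Lyapunov inequality is false for it. We do not settle whether it still converges at the quadratic rate.

**Example 1.** Take $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$, $R(y,x)=(y-x)^2/2$, $\beta=3$, $\beta^{\max}=4$, $\gamma=12$ and $s=1$. Until an increase is observed, the delayed rule uses $\lambda_1=3/4$ and $\lambda_k=4/(k+4)$ for $k\ge2$.

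First run it with all gradients equal to $-1$. Then $d_k=z_k-y_k$ satisfies $d_0=0$, $d_1=d_2=-12$, and

$$d_{k+1}=\frac{k}{k+4}\,d_k+3k-12\qquad(k\ge2).$$

By induction, $d_k\ge k^2/2-k-12\ge-12$ for $k\ge2$. Hence $y_{k+1}-y_k=12+\lambda_kd_k>0$ for all $k$, and $x_j=y_{j+1}-12<y_k$ for $j<k$.

Now fix a large $k$ and put $x^\star=y_k+24$. Let $f(x)=(x-x^\star)^2/48$ for $|x-x^\star|\le24$, and $f(x)=|x-x^\star|-12$ otherwise. Then $L_f=1/24$, so the step sizes are admissible in [6]. Since $f'=-1$ on $(-\infty,y_k]$, running the method on $f$ produces the same $y_k$, $z_k$ and $x_k$. For large $k$ we have $f'(x_k)=1$, $f(y_{k+1})=\lambda_kd_k-48$ and $z_{k+1}=z_k-3k$. Therefore

$$\tilde L_{k+1}-\tilde L_k=\big((k+1)^2\lambda_k-3k\big)d_k+O(k^2)=\frac{(k-2)^2}{k+4}\,d_k+O(k^2),$$

which is positive for large $k$.

## 5 Conclusion

In both continuous and discrete time, $\psi^*$ decreases by at least a multiple of the objective gap plus a multiple of the change in the objective. The averaging weight enters only the second coefficient, and the adaptive rule allows that coefficient to be replaced by $r$. In discrete time, the inequality comes directly from the definition of the conjugate. This recovers both guarantees of [6] with their original constants.
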